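\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}

\title{A Short Convergence Proof for the Extended Parameter Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended parameter filter learns the static parameters of a temporal
model by replacing its transition function with a Taylor polynomial. The main
theorem of \citet{erol2013} asserts that the resulting KL error in the
parameter posterior vanishes as the order $M$ and the sequence length $T$ tend
to infinity. In this paper, we derive convergence in a few lines from one
identity and the inequality $\log u\le u-1$, without identifiability or
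posterior concentration. The double limit has to be interpreted. We prove it
for every trajectory when $M\to\infty$ first, and jointly when $M$ is at least
a suitable multiple of $\log T/\log\log T$. With no relation between $M$ and
$T$ the assertion is false. We give a counterexample, in which our bound on
the mean error is also asymptotically exact.
\end{abstract}

\section{Introduction}
\label{sec:intro}

State-space models describe sequential data through a hidden Markov process
whose dynamics often depend on an unknown, constant parameter $\theta$. A
particle filter handles such a parameter poorly, because resampling discards
values of $\theta$ and nothing creates new ones. \citet{gilks2001} restore
diversity by redrawing $\theta$ given the state trajectory, at a cost that
grows with the length $T$ of the trajectory. \citet{storvik2002} avoids this
growth, but needs a sufficient statistic of fixed dimension. The extended
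parameter filter (EPF) of \citet{erol2013} manufactures one by expanding the
transition function to order $M$ in $\theta$.

The main guarantee for the EPF, Theorem~4 of \citet{erol2013}, compares the
exact Gibbs density $p_T$ of the parameter with its approximation $\hat p_T$:
\begin{equation}
\label{eq:claim}
\lim_{M,T\to\infty}\KL(p_T\,\|\,\hat p_T)=0 .
\end{equation}
The argument given there assumes bounded derivatives and bounded support. It
uses identifiability to collapse the posterior to a point, distinguishes
whether the expansion is centered at that point, and ends by letting
$M\to\infty$ in a sum of $T$ terms. A quadratic error term and the ratio of
the normalizing constants are dropped along the way, and the sense of the
double limit is not specified.

Similar questions have been studied for inverse problems. \citet{marzouk2009}
prove KL convergence for polynomial surrogates and \citet{birolleau2014}
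improve the rate, in both cases for a fixed data set. \citet{sprungk2020}
gives general stability bounds, whose constants involve the reciprocal of a
normalizing constant and deteriorate as the posterior concentrates.
\citet{lu2015} show that a polynomial surrogate can fail when the data are
very informative, which is the effect behind our counterexample. The idea of
controlling the posterior error on average over the data appears in
\citet{cui2021}. \citet{schneider2026} study the averaged divergences between
both posteriors and likelihoods for surrogate models.

We show that the convergence of the EPF follows from two elementary bounds.
The first is the chain rule for relative entropy
\citep[Theorem~2.5.3]{cover2006} applied to the exact and approximate
dynamics. The second is the estimate that \citet{erol2013} use for a single
density in their Theorem~2, applied to the whole log-likelihood. Neither tool
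is new, and both are proved here from scratch. Our contribution is to
substitute them for the asymptotic argument and to determine in what sense
Equation~(\ref{eq:claim}) holds. We do not prove it as an unrestricted double
limit, because in that sense it is false.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:main} states
the bounds and the convergence theorem, and Section~\ref{sec:examples} gives
the counterexample and treats unbounded priors. Proofs are in the appendices;
Appendices~\ref{app:prop}--\ref{app:conv} contain the entire proof of
convergence.

\section{Background}
\label{sec:background}

\subsection{State-space model and Gibbs density}

Let $\theta$ have prior $\pi$, and let the states follow
\[
x_k=f_\theta(x_{k-1})+v_k,\qquad v_k\sim N(0,\sigma^2),
\]
where $\theta,x_0,v_1,v_2,\dots$ are independent. We write $P$ and $\E$ for
probability and expectation in this model, and $P_{\theta^*}$ for the law of
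the states when the parameter is fixed at $\theta^*$. The sensor model does
not involve $\theta$ and plays no role. The Gibbs density is the conditional
law of $\theta$ given $x_{0:T}$,
\[
p_T(d\theta)=\frac{L(\theta)\,\pi(d\theta)}{Z},\qquad
L(\theta)=\prod_{k=1}^T N\bigl(x_k;f_\theta(x_{k-1}),\sigma^2\bigr),\qquad
Z=\int L\,d\pi .
\]

\subsection{The extended parameter filter}

Let $\hat f_\theta(x)$ be the order $M$ Taylor polynomial of
$\theta\mapsto f_\theta(x)$ around a point $\theta_c$. Replacing $f$ by
$\hat f$ above defines $\hat L$, $\hat Z$ and the density $\hat p_T$ from
which the EPF samples. Both likelihoods are positive and bounded, so
$0<Z,\hat Z<\infty$. We write
\[
D_{M,T}=\KL(p_T\,\|\,\hat p_T),\qquad
R_k=f_\theta(x_{k-1})-\hat f_\theta(x_{k-1}).
\]
Expanding the squares gives the log-likelihood ratio
\begin{equation}
\label{eq:delta}
\Delta=\log\frac{L}{\hat L}
=\frac1{2\sigma^2}\sum_{k=1}^T
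\Bigl(R_k^2+2R_k\bigl(x_k-f_\theta(x_{k-1})\bigr)\Bigr).
\end{equation}
The next definition makes precise the boundedness assumed in the original
proof.

\begin{defn}
A system is \emph{bounded} if $\pi$ is supported on an interval $I$ with
$\theta_c\in I\subseteq[\theta_c-a,\theta_c+a]$, and
$|\partial_\theta^jf_\theta(x)|\le U$ for all $j\ge0$, $\theta\in I$ and $x$,
where $a$ and $U$ are positive constants.
\end{defn}

For a bounded system, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
|R_k|\le\epsilon_M:=\frac{U a^{M+1}}{(M+1)!}\qquad(\theta\in I).
\end{equation}

\section{Bounding the approximation error}
\label{sec:main}

In this section, we first perturb an arbitrary density and then specialize to
the Gibbs density.

\subsection{Perturbation of an arbitrary density}

\begin{proposition}
\label{prop:tilt}
Let $p$ and $\hat p\propto e^{-\Delta}p$ be probability distributions, with
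$\Delta$ real-valued. Then
\begin{equation}
\label{eq:tilt}
\KL(p\,\|\,\hat p)=\E_p\Delta+\log\E_pe^{-\Delta}
\le\E_p\bigl[\Delta+e^{-\Delta}-1\bigr].
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Since $u+e^{-u}-1\le u^2$ for
$|u|\le1$, a uniform error $\epsilon\le1$ in a log-density costs at most
$\epsilon^2$ in KL divergence. When $\Delta$ is a Taylor remainder on a
bounded interval, this is Theorem~2 of \citet{erol2013}, with $\epsilon^2$ in
place of their $2\epsilon$.

\subsection{Convergence of the approximate Gibbs density}

The useful observation is that $\hat L$ is itself a probability density for
$x_{1:T}$. Hence $e^{-\Delta}=\hat L/L$ has mean one, and the last two terms
in Equation~(\ref{eq:tilt}) cancel on average. We never need to know where
the posterior puts its mass.

\begin{theorem}
\label{thm:bounds}
For any prior and any approximation $\hat f$,
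\begin{equation}
\label{eq:mean}
\E D_{M,T}\le\frac1{2\sigma^2}\sum_{k=1}^T\E R_k^2 .
\end{equation}
Moreover, on any trajectory such that $|f_\theta(x_{k-1})|\le U$ and
$|R_k|\le\epsilon$ for all $k\le T$ and all $\theta$ in the support of $\pi$,
\begin{equation}
\label{eq:path}
D_{M,T}\le\frac{\epsilon}{\sigma^2}\sum_{k=1}^T\bigl(2|x_k|+2U+\epsilon\bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:bounds}. Inserting the Taylor bound yields
the convergence theorem, with the meaning of the limit made explicit.

\begin{theorem}
\label{thm:conv}
For a bounded system, with any expansion point, the following hold.
\begin{enumerate}
\item[(i)] For every trajectory and every $T$, $D_{M,T}\to0$
super-exponentially as $M\to\infty$. In particular,
$\lim_{T\to\infty}\lim_{M\to\infty}D_{M,T}=0$.
\item[(ii)] For every $\theta^*\in I$, $P_{\theta^*}$-almost surely there is a
finite $C$ such that $D_{M,T}\le CT\epsilon_M$ for all $M$ and $T$. Thus
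$D_{M,T}\to0$ as $M,T\to\infty$ with $T\epsilon_M\to0$, and $D_{M,T}/T\to0$
as $M,T\to\infty$ without restriction.
\item[(iii)] $\E D_{M,T}\le T\epsilon_M^2/(2\sigma^2)$. Thus $D_{M,T}\to0$ in
mean as $M,T\to\infty$ with $T\epsilon_M^2\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Part~(i) involves only finitely many
states at a time, so it remains true when $U$ depends on $x$.
Theorem~\ref{thm:bounds} uses neither the dimension of $\theta$ nor the form
of $\hat f$, so it also covers vector parameters and other approximation
schemes.

The growth conditions are mild. If $M\sim c\log T/\log\log T$, Stirling's
formula gives $\epsilon_M=T^{-c+o(1)}$. Part~(ii) then applies for $c>1$, and
part~(iii) for $c>1/2$.

\section{Examples}
\label{sec:examples}

The following models mark the reach of these results. None is needed for the
proof of convergence. Throughout, $\theta_c=0$.

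\subsection{A bounded system where the unrestricted limit fails}

Let $f_\theta(x)=4\theta-e^\theta$, with $\pi$ uniform on $[0,1]$. This system
is bounded, with $a=1$ and $U=3$. It is identifiable because $f$ is strictly
increasing in $\theta$. It therefore meets the assumptions of both the
original statement and its proof. The remainder is
$R(\theta)=-\sum_{j>M}\theta^j/j!$, and we put
$\delta_M^2=\int_0^1R(\theta)^2\,d\theta$.

\begin{theorem}
\label{thm:sharp}
For this system there are numbers $\eta_M\to0$ such that, for all $M,T\ge1$,
\[
\frac{T\delta_M^2}{2\sigma^2}-\eta_M\le\E D_{M,T}\le
\frac{T\delta_M^2}{2\sigma^2}.
\]
Furthermore, for every $\theta^*\in(0,1]$ and every $M\ge1$, we have
$D_{M,T}\to\infty$ as $T\to\infty$, $P_{\theta^*}$-almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. So Equation~(\ref{eq:claim}) fails
as an unrestricted double limit, and also when $T\to\infty$ is taken first.
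The bound~(\ref{eq:mean}) is attained up to $o(1)$, uniformly in $T$. Since
$\delta_M^{-2}\le(2M+3)\,((M+1)!)^2$, the mean error diverges along
$M\sim c\log T/\log\log T$ for $0<c<1/2$. The threshold $1/2$ found above is
therefore optimal.

The original proof also asserts in passing that every fixed order suffices
when $\theta_c=\theta^*$. This fails too. Take $f_\theta(x)=e^\theta$, $\pi$
uniform on $[-3,1]$, $\theta^*=0$ and $M=2$. The polynomial
$1+\theta+\theta^2/2$ is symmetric about $-1$, so $\hat p_T([-1,1])=1/2$,
whereas $p_T([-1,1])\to1$ by the concentration argument in
Appendix~\ref{app:sharp}. The log-sum inequality gives
$\liminf_TD_{2,T}\ge\log2$ almost surely.

\subsection{A heavy-tailed prior}

The original statement mentions only that $\theta$ has finite variance, and
leaves boundedness to the proof. Finite variance alone is not enough for any
reading of the limit. Let $f_\theta(x)=\sin\theta$, and let $\pi$ be Student's
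$t$ distribution with three degrees of freedom. On a fixed trajectory, $L$
lies between two positive constants, so $p_T$ has an infinite sixth moment.
For $M\ge3$ and $T\ge1$, Equation~(\ref{eq:delta}) gives
$\Delta\ge c_1\theta^6-c_2$ with $c_1>0$. By Proposition~\ref{prop:tilt},
$D_{M,T}=\infty$.

\subsection{The sinusoidal model}

Unbounded priors with light tails can be handled by Equation~(\ref{eq:mean}).
The first experiment of \citet{erol2013} has $f_\theta(x)=\sin(\theta x)$,
$\sigma=1$ and $\pi=N(0,0.2^2)$, which is not a bounded system. Take
$x_0\sim N(0,1)$ and put $n=M+1$. Then $|R_k|\le|\theta x_{k-1}|^n/n!$, and
$|x_{k-1}|\le1+|v|$ for a standard normal $v$ independent of $\theta$. We have
$1\le\E v^{2n}\le2^nn!$, so Minkowski's inequality gives
$\E(1+|v|)^{2n}\le4^n\E v^{2n}\le8^nn!$. Therefore
$\E R_k^2\le(16\cdot0.2^2)^n$, and
\[
\E D_{M,T}\le\tfrac12\,T\,(0.64)^{M+1}.
\]
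The right side is summable in $M$, so for each $T$ we have $D_{M,T}\to0$
$P$-almost surely. The same holds under every $P_{\theta^*}$, since the laws
of $x_{0:T}$ under $P$ and $P_{\theta^*}$ have the same null sets.

\section{Conclusion}

The convergence of the approximate Gibbs density of the EPF follows from the
log-likelihood ratio alone. The resulting bounds are explicit in $M$ and $T$.
They show that an order proportional to $\log T/\log\log T$ suffices for
bounded systems, and the counterexample shows that such growth can be
necessary.

Like the original theorem, our results compare densities along a state
trajectory and do not address the Monte Carlo error of the particles. Also,
we have shown the growth condition to be optimal only for convergence in
mean.

\appendix

\section{Proof of proposition \ref{prop:tilt}}
\label{app:prop}

\begin{proof}
We have $dp/d\hat p=e^{\Delta}\,\E_pe^{-\Delta}$. Take logarithms, integrate
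against $p$, and apply $\log u\le u-1$. The expectation $\E_p\Delta$ exists in
$(-\infty,\infty]$ because $-\Delta\le e^{-\Delta}$.
\end{proof}

\section{Proof of theorem \ref{thm:bounds}}
\label{app:bounds}

\begin{proof}
Proposition~\ref{prop:tilt} applies, since $\hat p_T\propto e^{-\Delta}p_T$.
For Equation~(\ref{eq:mean}) we may assume that each $\E R_k^2$ is finite.
Given $\theta$ and $x_0$, the states $x_{1:T}$ have density $L$, so
$\E e^{-\Delta}=\E\int\hat L\,dx_{1:T}=1$. As $p_T$ is the conditional law of
$\theta$ given $x_{0:T}$, averaging Equation~(\ref{eq:tilt}) gives
\begin{equation}
\label{eq:proof}
\E D_{M,T}\le\E\bigl[\Delta+e^{-\Delta}-1\bigr]=\E\Delta
=\frac1{2\sigma^2}\sum_{k=1}^T\E\bigl[R_k^2+2R_kv_k\bigr]
=\frac1{2\sigma^2}\sum_{k=1}^T\E R_k^2 .
\end{equation}
The last step holds because $v_k$ has mean zero and is independent of
$(\theta,x_{k-1})$.

For Equation~(\ref{eq:path}), each of $\E_{p_T}\Delta$ and
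$\log\E_{p_T}e^{-\Delta}$ is at most $\sup_\theta|\Delta|$. By
Equation~(\ref{eq:delta}), this supremum is at most half the claimed bound.
\end{proof}

\section{Proof of theorem \ref{thm:conv}}
\label{app:conv}

\begin{proof}
Substituting Equation~(\ref{eq:taylor}) in Equation~(\ref{eq:path}) gives~(i),
and substituting it in Equation~(\ref{eq:mean}) gives~(iii). Under
$P_{\theta^*}$ we have $|x_k|\le U+|v_k|$, so the averages
$T^{-1}\sum_{k\le T}|x_k|$ are almost surely bounded, by the strong law of
large numbers. The sequence $\epsilon_M$ is bounded too, so
Equation~(\ref{eq:path}) gives~(ii).
\end{proof}

\section{Proof of theorem \ref{thm:sharp}}
\label{app:sharp}

\begin{proof}
The upper bound is Equation~(\ref{eq:mean}). For the lower bound we compare
the normalizing constants by a change of variables. Write $f(\theta)$ and
$\hat f(\theta)$, since neither depends on $x$. On $[0,1]$ both have
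derivatives in $[1,3]$, and $\hat f(0)\le f(\theta)\le\hat f(\theta)$. Hence
$\phi=\hat f^{-1}\circ f$ is an increasing $C^1$ map of $[0,1]$ into itself,
with
\[
|\phi(\theta)-\theta|\le|R(\theta)|\le\epsilon_M,\qquad
\phi'(\theta)=\frac{f'(\theta)}{\hat f'(\phi(\theta))}\ge\frac13 .
\]
As $M\to\infty$, $\hat f'\to f'$ uniformly, so $\phi'\to1$ uniformly. Thus
$\eta_M:=-\log\min\phi'$ is finite and tends to zero. Since
$\hat L(\phi(\theta))=L(\theta)$,
\[
\hat Z\ge\int_0^1\hat L(\phi(\theta))\,\phi'(\theta)\,d\theta
\ge e^{-\eta_M}Z .
\]
Now $\E_{p_T}e^{-\Delta}=\hat Z/Z$, so the identity in
Equation~(\ref{eq:tilt}) gives, on every trajectory,
\begin{equation}
\label{eq:lower}
D_{M,T}\ge\E_{p_T}\Delta-\eta_M .
\end{equation}
Taking expectations, with $\E\Delta=T\delta_M^2/(2\sigma^2)$ from
Equation~(\ref{eq:proof}), proves the lower bound.

Next fix $M$ and $\theta^*\in(0,1]$. Under $P_{\theta^*}$ the mean $\bar x$ of
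$x_1,\dots,x_T$ tends to $f(\theta^*)$ almost surely, and $p_T$ has density
proportional to $\exp(-T(\bar x-f(\theta))^2/(2\sigma^2))$ on $[0,1]$. Let
$0<h\le1$, and take $T$ so large that $|\bar x-f(\theta^*)|\le h$. Then
$|\bar x-f(\theta)|\le4h$ when $|\theta-\theta^*|\le h$, and
$|\bar x-f(\theta)|\ge5h$ when $|\theta-\theta^*|\ge6h$. Therefore
\[
p_T\bigl(|\theta-\theta^*|\ge6h\bigr)\le h^{-1}e^{-9Th^2/(2\sigma^2)}\to0,
\]
so $p_T$ converges weakly to the point mass at $\theta^*$. By
Equation~(\ref{eq:delta}),
\[
\frac{\Delta}{T}
=\frac{R(\theta)^2+2R(\theta)\bigl(\bar x-f(\theta)\bigr)}{2\sigma^2}
\]
converges uniformly on $[0,1]$ to a continuous function whose value at
$\theta^*$ is $R(\theta^*)^2/(2\sigma^2)$. Equation~(\ref{eq:lower}) now
gives, almost surely,
\[
\liminf_{T\to\infty}\frac{D_{M,T}}{T}\ge\frac{R(\theta^*)^2}{2\sigma^2}>0 .
\qedhere
\]
\end{proof}

\end{document}
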